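# A Short Proof that Reshuffled Embeddings Capture Bounded Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

ReshufflE is a knowledge graph embedding model in which relations are represented by ordering constraints. Its central expressivity theorem, due to Pavlović, Sallinger and Schockaert, states that it captures bounded inference for every set of closed path rules. The known proof grows a so-called rule graph through four fixed-point loops and then splits its nodes. We replace this procedure by an explicit graph. Its nodes are pairs of quotient languages, and each edge either swaps the two components or rotates the second. All required properties follow from one short lemma. The same graph also settles when unbounded inference has a rule graph: this happens exactly when the rules generate regular languages.

## 1 Introduction

Region-based knowledge graph (KG) embeddings represent entities as vectors and relations as sets of pairs of vectors. An inference rule then becomes a geometric statement about these sets, and one can ask which rule bases a model is able to express. Closed path rules, which infer a relation from a chain of relations, are a demanding test. Models that compare vectors one coordinate at a time are known to handle only restricted sets of them.

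Pavlović, Sallinger and Schockaert (2025), henceforth PSS, introduced ReshufflE to remove this restriction. They showed that, for any set of closed path rules and any bound $m$, there is a model with two properties. First, an embedding that satisfies a KG also satisfies all its consequences. Second, within $m+1$ layers, the associated Graph Neural Network (GNN) is unlikely to produce a triple that cannot be derived in $m$ steps. The main difficulty is the construction of a finite labelled graph, called an $m$-bounded rule graph, which specifies the model. PSS expand edges up to a given depth, close off the remaining edges with three saturation loops, and finally split nodes to reduce their in-degree.

In this paper, we define such a graph directly. Treat the rules as a grammar, and add all words longer than $m+1$ to the language of each relation. The enlarged languages are still closed under the rules, but they have only finitely many quotients $Q_0,\dots,Q_{N-1}$. Our graph has nodes $(i,j)\in\mathbb Z_N^2$ and edges

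$$(i,j)\xrightarrow{\ eq\ }(i,j+1),\qquad\qquad (i,j)\xrightarrow{\ s\ }(j,i)\quad\text{if } sQ_j\subseteq Q_i .$$

There is no procedure whose termination or invariants need checking. The in-degree condition holds because rotating and swapping are injective. The other conditions reduce to inclusions between languages.

Section 6 contains the construction and its full verification. The appendix proves the steps from graphs to embeddings, so that no result of PSS is assumed.

## 2 Related Work

**Region-based Models.** Gutiérrez-Basulto and Schockaert (2018) studied which rules can be expressed by arbitrary convex regions. Later models use regions that are easier to learn, such as boxes (Abboud et al. 2020), parallelograms (Pavlović and Sallinger 2023) and octagons (Charpenay and Schockaert 2024).

The closest work is PSS, whose Propositions 1, 7 and 8 together form the theorem that we reprove. We know of no other proof. The model, the notion of a rule graph, and the idea of using *eq*-edges to lower in-degrees are all theirs. Our appendix condenses their arguments for Propositions 1 and 7. Our main contribution is the proof of their Proposition 8.

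**Grammars and Automata.** Reading chain rules as productions is standard in grammar logics (Fariñas del Cerro and Penttonen 1988; Demri and de Nivelle 2005). Approximating a context-free language by a regular superset is also a familiar technique (Nederhof 2000).

Quotients connected by inclusion form the saturated residual automaton of Denis, Lemay and Terlutte (2002). This is closely related to the universal automaton of Conway (1971), and to the representation of ordered semigroups by binary relations (Zaretskii 1959). Replacing each node by a cycle is a standard way to lower degrees, as in the replacement product (Reingold, Vadhan and Wigderson 2002). We combine these ideas and prove what we need of them.

## 3 Problem Setting

**Preliminaries.** Let $\mathcal E$ be a finite set of entities and $\mathcal R$ a finite set of relations, including a special relation *eq*. Put $\Sigma=\mathcal R\setminus\{eq\}$, and write $\varepsilon$ for the empty word. A KG is a set $\mathcal G\subseteq\mathcal E\times\mathcal R\times\mathcal E$, viewed as a labelled graph.

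Paths in a labelled graph may be empty and may repeat nodes. The *type* of a path is its sequence of labels. For $w\in\Sigma^*$, a *$w$-path* is a path whose type becomes $w$ when every *eq* is deleted. PSS call $w$ the *eq*-reduced type.

**Eq-complete Knowledge Graphs.** The relation *eq* stands for equality. We assume throughout that $\mathcal G$ is *eq-complete*, meaning that its *eq*-triples are the loops $(e,eq,e)$ for $e\in\mathcal E$. Rules do not mention *eq*.

**Closed Path Rules.** Let $\mathcal P$ be a set of rules of the form

$$r_1(X_1,X_2)\wedge\dots\wedge r_p(X_p,X_{p+1})\rightarrow r(X_1,X_{p+1}),\qquad p\ge1 .$$

We abbreviate such a rule as $r_1\cdots r_p\to r$. For words $v,v'\in\Sigma^*$, write $v\Rightarrow v'$ if $v'$ arises from $v$ by replacing one occurrence of the head of a rule by its body. This never shortens a word. Define

$$L_r=\{w\in\Sigma^*\mid r\Rightarrow^* w\}\quad(r\in\Sigma),\qquad\qquad L_{eq}=\{\varepsilon\}.$$

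**Counting Inference Steps.** A *derivation* is a finite ordered tree of triples. Its leaves belong to $\mathcal G$, and each inner node follows from its children by a rule of $\mathcal P$. A rule with $p$ body atoms counts as $p-1$ steps. This agrees with PSS, who split rules into binary ones and count each application once.

We write $\mathcal P\cup\mathcal G\models_m(a,r,b)$ if $(a,r,b)$ has a derivation with at most $m$ steps. We allow $m=\infty$, which gives ordinary entailment $\models$. The following standard fact is proved in the appendix.

**Lemma 1.** *We have $\mathcal P\cup\mathcal G\models_m(a,r,b)$ iff $\mathcal G$ has a $w$-path from $a$ to $b$ for some $w\in L_r$ with $|w|\le m+1$.*

Apply the lemma to the body of a rule, viewed as a KG. It shows that $\mathcal P$ entails $w\to r$ iff $w\in L_r$, and that $m$ steps suffice iff in addition $|w|\le m+1$.

## 4 Model Formulation

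**Ordering Constraints.** A ReshufflE model is specified by an $\mathcal R$-labelled graph $\mathcal H$ on $\ell$ nodes, in which no node has two incoming edges with the same label. An *embedding* assigns an $\ell\times k$ matrix $Z_e$ to each entity $e$. We write $Z_e[x]$ for the row indexed by node $x$, and $\preceq$ for entrywise comparison. The embedding *captures* $(e,r,f)$ if

$$Z_e[x]\preceq Z_f[y]\qquad\text{for every edge }(x,r,y)\in\mathcal H. \tag{1}$$

For non-negative embeddings, this is the matrix condition $B_rZ_e\preceq Z_f$ of PSS. Here $B_r$ is the 0/1 matrix with a 1 in row $y$ and column $x$ iff $(x,r,y)\in\mathcal H$.

**Computing Embeddings with a GNN.** Starting from non-negative matrices $Z^{(0)}_e$, the GNN computes the entrywise maximum

$$Z^{(t+1)}_f[y]=\max\Big(\{Z^{(t)}_f[y]\}\cup\{Z^{(t)}_e[x]\mid (e,s,f)\in\mathcal G,\ (x,s,y)\in\mathcal H\}\Big). \tag{2}$$

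In a *random initialisation*, all entries are independent and each can take more than one value. Precisely, there are constants $\theta$ and $\lambda>0$ such that each entry is $>\theta$ with probability at least $\lambda$, and $\le\theta$ with probability at least $\lambda$. Sampling from any fixed non-constant distribution qualifies, including the fair 0/1 distribution used by PSS.

## 5 Constructing Models from Rule Graphs

Lemma 1 lets us state the conditions of PSS in terms of words.

**Definition 1.** Let $m\in\mathbb N\cup\{\infty\}$. A finite $\mathcal R$-labelled graph $\mathcal H$ is an *$m$-bounded rule graph* for $\mathcal P$ if the following hold for every $r\in\mathcal R$.

- **(R1)** There is an $r$-edge.
- **(R2)** No node has two incoming $r$-edges.
- **(R3)** If $(x,r,y)\in\mathcal H$ and $w\in L_r$, then there is a $w$-path from $x$ to $y$.
- **(R4m)** Let $W\subseteq\Sigma^*$ be a finite set of words of length at most $m+1$, possibly including $\varepsilon$. Suppose that every edge $(x,r,y)$ has a $w$-path from $x$ to $y$ for some $w\in W$. Then $W\cap L_r\ne\emptyset$.

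For $m=\infty$, we simply call $\mathcal H$ a *rule graph*.

Condition (R3) forces the model to draw all valid conclusions, and (R4m) excludes invalid ones in the first $m+1$ layers. The next two propositions make this precise for any $m$-bounded rule graph. Both are proved in the appendix.

**Proposition 1.** *An embedding that captures every triple of $\mathcal G$ captures every triple entailed by $\mathcal P\cup\mathcal G$.*

**Proposition 2.** *Let $t\in\mathbb N$ with $t\le m+1$, and suppose $\mathcal P\cup\mathcal G\not\models_m(a,r,b)$. For every $k\geq 1$, there is an initialisation for which $Z^{(t)}$ does not capture $(a,r,b)$. Under a random initialisation, $Z^{(t)}$ captures $(a,r,b)$ with probability at most $(1-\lambda^{\ell|\mathcal E|})^k$.*

## 6 Constructing Rule Graphs

We can now state the main theorem of PSS in full.

**Theorem 1.** *Every set $\mathcal P$ of closed path rules has an $m$-bounded rule graph, for every $m\in\mathbb N$. The model of any such graph has the following properties, for every eq-complete $\mathcal G$.*

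1. *An embedding that captures every triple of $\mathcal G$ captures every triple entailed by $\mathcal P\cup\mathcal G$.*
2. *For each $\delta>0$ there is a $k_0$ such that, whenever $k\ge k_0$, $t\le m+1$ and $\mathcal P\cup\mathcal G\not\models_m(a,r,b)$, the randomly initialised GNN satisfies*
$$\Pr\big[B_rZ^{(t)}_a\preceq Z^{(t)}_b\big]\le\delta .$$
*Moreover, for each such $t$ and triple, and any $k$, some initialisation leaves the triple uncaptured at layer $t$.*

As in PSS, part 1 applies to the GNN once it has converged, which may take more than $m+1$ layers.

Parts 1 and 2 follow from Propositions 1 and 2, because the bound in Proposition 2 tends to 0 as $k$ grows and depends on neither $t$ nor the triple. It remains to construct the graph.

### 6.1 Bounded Inference

**The Languages.** Call $Q\subseteq\Sigma^*$ *closed* if $v\in Q$ and $v\Rightarrow v'$ imply $v'\in Q$. The *quotient* of $Q$ by a word $u$ is $u^{-1}Q=\{v\mid uv\in Q\}$. Quotients of closed languages are closed, since $v\Rightarrow v'$ implies $uv\Rightarrow uv'$. For $r\in\mathcal R$, put

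$$K_r=L_r\cup\{w\in\Sigma^*\mid |w|>m+1\}.$$

This language is closed, because $L_r$ is closed and rewriting never shortens a word. If $|u|>m+1$, then $u^{-1}K_r=\Sigma^*$. Hence there are only finitely many languages $u^{-1}K_r$ with $u\in\Sigma^*$ and $r\in\mathcal R$.

List them as $Q_0,\dots,Q_{N-1}$. They are all closed, they include every $K_r$, and every quotient of a listed language is listed.

**The Graph.** Let $\mathcal H$ have node set $\mathbb Z_N^2$ and the following edges:

- an *eq*-edge from $(i,j)$ to $(i,j+1)$, for all $i,j$, with addition modulo $N$;
- an $s$-edge from $(i,j)$ to $(j,i)$, for all $s\in\Sigma$ and $i,j$ such that $sQ_j\subseteq Q_i$.

**Lemma 2.** *Let $x=(i,i')$ and $y=(j,j')$ be nodes, and let $w\in\Sigma^*$.*

*(a) If there is a $w$-path from $x$ to $y$, then $wQ_j\subseteq Q_i$.*

*(b) If $wQ_j\subseteq Q_i$ and $w\ne\varepsilon$, then there is a $w$-path from $x$ to $y$.*

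*Proof.* (a) An *eq*-edge keeps the first component fixed. An $s$-edge takes it from $g$ to $h$ only if $sQ_h\subseteq Q_g$. Chain these inclusions along the path.

(b) We use induction on $|w|$. If $w$ is a single letter, follow *eq*-edges from $x$ to $(i,j)$, take the $w$-edge to $(j,i)$, and follow *eq*-edges to $y$.

Otherwise, write $w=sv$ with $s\in\Sigma$ and $v\neq\varepsilon$, and let $Q_h=s^{-1}Q_i$. Then $sQ_h\subseteq Q_i$ and $vQ_j\subseteq Q_h$. By induction, there are an $s$-path from $x$ to $(h,0)$ and a $v$-path from $(h,0)$ to $y$. ∎

**Proposition 3.** *The graph $\mathcal H$ is an $m$-bounded rule graph for $\mathcal P$.*

*Proof.* **(R2).** The maps $(i,j)\mapsto(i,j+1)$ and $(i,j)\mapsto(j,i)$ are injective.

**(R3).** An *eq*-edge is itself an $\varepsilon$-path, so let $r\in\Sigma$. An $r$-edge from $(i,j)$ to $(j,i)$ means that $rQ_j\subseteq Q_i$. Since $Q_i$ is closed, $wQ_j\subseteq Q_i$ for every $w\in L_r$. Such a $w$ is non-empty, so Lemma 2(b) gives the required path.

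**(R1) and (R4m).** Let $Q_i=K_r$. We choose an index $j$ and an $r$-edge as follows.

- If $r\in\Sigma$, let $Q_j=r^{-1}K_r$ and take the $r$-edge from $(i,j)$ to $(j,i)$.
- If $r=eq$, let $j=i$ and take the *eq*-edge from $(i,0)$ to $(i,1)$.

This proves (R1). In both cases the edge takes the first component from $i$ to $j$, and $\varepsilon\in Q_j$. If a $w$-path joins the endpoints of this edge, Lemma 2(a) gives $w\in wQ_j\subseteq K_r$. If also $|w|\le m+1$, then $w\in L_r$. This proves (R4m). ∎

Theorem 1 is now proved. The graph has $N^2$ nodes, with $N\le|\mathcal R|^{m+2}+1$. We have not tried to minimise its size.

**Example 1.** Let $\mathcal P=\{r_1r_2r_1\to r_2\}$ and $m=2$. The language $L_{r_2}=\{r_1^nr_2r_1^n\mid n\geq 0\}$ is not regular. Four of the quotients of $K_{r_2}$ are

$$
\begin{aligned}
Q_0&=\{r_2,\ r_1r_2r_1\}\cup\Sigma^{\ge4}, & Q_1&=\{r_2r_1\}\cup\Sigma^{\ge3},\\
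Q_2&=\{r_1\}\cup\Sigma^{\ge2}, & Q_3&=\{\varepsilon\}\cup\Sigma^{\ge3}.
\end{aligned}
$$

The $r_2$-edge chosen in the proof runs from $(0,3)$ to $(3,0)$. Writing $\leadsto$ for a sequence of *eq*-edges, the rule is witnessed by the path

$$(0,3)\leadsto(0,1)\xrightarrow{r_1}(1,0)\leadsto(1,2)\xrightarrow{r_2}(2,1)\leadsto(2,3)\xrightarrow{r_1}(3,2)\leadsto(3,0).$$

No $r_1r_2$-path joins these endpoints, because $\varepsilon\in Q_3$ while $r_1r_2\notin Q_0$.

**Why Cycles Help.** PSS obtain (R2) by splitting a node into a one-way chain of *eq*-edges. Whether (R3) survives can then depend on how the incoming edges are distributed along the chain, which their procedure leaves open.

For instance, take $m=2$ and the rules $r_1s\to r$, $r_2s\to r$ and $s_1s_2\to s$. One node receives two $s$-edges, each with its own parallel $s_1s_2$-path. If an $s$-edge is moved up the chain while the last edge of its parallel path stays behind, (R3) fails. In our graph, nodes with the same first component all reach each other, so no such choice arises.

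### 6.2 Regular Rule Bases

We used $m<\infty$ only to show that there are finitely many quotients. This yields a description of the unbounded case as well.

**Corollary 1.** *A set $\mathcal P$ of closed path rules has a rule graph iff every $L_r$ is regular.*

*Proof.* A regular language has finitely many quotients. If every $L_r$ is regular, Section 6.1 therefore applies unchanged with $m=\infty$ and $K_r=L_r$.

The converse is Proposition 5 of PSS, whose argument we recall. For each $r$-edge $(x,r,y)$, the words $w$ with a $w$-path from $x$ to $y$ form a regular language. By (R3), and by (R4m) with $W=\{w\}$, the intersection of these finitely many languages is $L_r$. ∎

The corollary also covers the two cases for which PSS give separate constructions (their Propositions 4 and 6). If $\mathcal P$ is finite and has no cyclic dependencies, each $L_r$ is finite. If $\mathcal P$ is left-regular, every rule has the form $r_1r_2\to r_3$, where $r_2$ is not the head of any rule. Only the first letter of a word derived from $r$ can then be rewritten, so $L_r$ is generated by a left-linear grammar.

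## 7 Conclusions

The bounded inference theorem for ReshufflE rests on two observations. Adding all long words to the language of a relation keeps it closed under the rules and leaves only finitely many quotients. Swapping and rotating pairs of these quotients turns their inclusions into a graph with the required in-degrees. One construction thus covers the bounded, acyclic and left-regular cases, and shows that regularity is the only obstacle to the existence of a rule graph.

## Appendix A: Constructing Models from Rule Graphs

*Proof of Lemma 1.* For $r=eq$, both sides say that $a=b$. Let $r\in\Sigma$. The leaves of a derivation of $(a,r,b)$, read from left to right, form a path from $a$ to $b$ without *eq*-edges. Erasing the entities gives a parse tree of its type $w$ from $r$, so $w\in L_r$.

Conversely, take a $w$-path with $w\in L_r$ and delete its *eq*-loops. Label each node of a parse tree of $w$ from $r$ with the endpoints of the subpath below it. The result is a derivation of $(a,r,b)$.

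In both directions the tree has $|w|$ leaves. The sum of $p-1$ over its inner nodes, where $p$ is the number of children, is therefore $|w|-1$. This sum is the number of steps. ∎

For the two propositions, form the *product* of $\mathcal G$ and $\mathcal H$. It has an arc from $(e,x)$ to $(f,y)$ whenever $(e,s,f)\in\mathcal G$ and $(x,s,y)\in\mathcal H$ for some $s\in\mathcal R$. Its paths thus correspond to pairs of paths of the same type in $\mathcal G$ and $\mathcal H$. We use two facts.

- **(F1)** By (1), an embedding captures every triple of $\mathcal G$ iff $Z_e[x]\preceq Z_f[y]$ for every arc from $(e,x)$ to $(f,y)$.
- **(F2)** By (2) and induction on $t$, the row $Z^{(t)}_f[y]$ is the maximum of the rows $Z^{(0)}_e[x]$ over all $(e,x)$ that reach $(f,y)$ in at most $t$ arcs.

*Proof of Proposition 1.* Suppose $\mathcal P\cup\mathcal G\models(a,r,b)$. By Lemma 1, $\mathcal G$ has a $w$-path from $a$ to $b$ for some $w\in L_r$. Let $(x,r,y)$ be any $r$-edge of $\mathcal H$. By (R3), $\mathcal H$ has a $w$-path from $x$ to $y$.

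Inserting and deleting *eq*-loops in the first path, we can give both paths the same type. Hence $(a,x)$ reaches $(b,y)$ in the product, and (F1) gives $Z_a[x]\preceq Z_b[y]$. This is condition (1) for $(a,r,b)$. ∎

*Proof of Proposition 2.* Let $W$ be the finite set of words $w$ for which $\mathcal G$ has a $w$-path from $a$ to $b$ with at most $t$ edges. These words have length at most $m+1$, so $W\cap L_r=\emptyset$ by Lemma 1. By (R4m), some edge $(x,r,y)$ of $\mathcal H$ has no $w$-path from $x$ to $y$ with $w\in W$. Hence $(a,x)$ does not reach $(b,y)$ in at most $t$ arcs.

Call a column *separating* if, in that column, the entry of $Z^{(0)}_a[x]$ is strictly larger than the entries of all the other $\ell|\mathcal E|-1$ initial rows. By (F2), the entry of $Z^{(t)}_a[x]$ in such a column exceeds that of $Z^{(t)}_b[y]$. So a single separating column prevents $(a,r,b)$ from being captured.

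Setting the row $Z^{(0)}_a[x]$ to 1 and all other rows to 0 makes every column separating, which proves the first claim.

Under a random initialisation, a column is separating if its entry in $Z^{(0)}_a[x]$ is $>\theta$ and all its other entries are $\le\theta$. This has probability at least $\lambda^{\ell|\mathcal E|}$. The $k$ columns are independent, so the probability that none is separating is at most $(1-\lambda^{\ell|\mathcal E|})^k$. ∎
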